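\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[total={6.15in,8.25in]}{geometry}
\usepackage{mdframed}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tow}{tow}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\allowdisplaybreaks

\begin{document}

\title{\bf A tower-type lower bound for iterative support shrinking\\
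in $\ell_p$-$\ell_q$ minimization with $q>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The iterative support shrinking algorithm of Liu, Zhao and Wu fixes its support after finitely many iterations. We show that this number can be a tower of exponentials. For $0<p<1<q<\infty$ and $B\ge1$, we construct banded problems with $3n$ unknowns and bounded condition number, whose data lie in a finite set independent of $n$. On these problems the algorithm, with exactly solved subproblems, removes at most $2\log^* k$ entries in $k$ iterations. This holds for every proximal parameter in $[0,B]$ and every starting point with entries of magnitude in $[1/B,B]$. From almost every such point, $2n$ entries are eventually removed, and the number of iterations needed exceeds a tower of $n$ twos. For $q=2$ these runs nevertheless converge, eventually linearly, to a global minimizer. If in addition $p$ is rational, so are the data. Hence no elementary function of the input length bounds the time of support identification.

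\medskip
\noindent\textbf{Keywords.} non-Lipschitz optimization, support shrinking, reweighted $\ell_1$ minimization, support identification, iteration complexity, degenerate saddle point

\medskip
\noindent\textbf{Mathematics subject classification (2020).} 90C26, 90C60, 65K05, 94A12

\section{Introduction}

Recovering a sparse vector from linear measurements is a basic task in compressed sensing, imaging and statistics. Given $\bfA\in\bbR^{\sfM\times\sfN}$ and $\bfy\in\bbR^{\sfM}$, a widely used model is
\begin{equation}\label{eq:model}
\min_{\bfx\in\bbR^{\sfN}}\ \calE(\bfx):=\norm{\bfx}_p^p+\frac1{q\alpha}\norm{\bfA\bfx-\bfy}_q^q,
\qquad 0<p<1\le q<\infty,\quad \alpha>0.
\end{equation}
Liu, Zhao and Wu~\cite{LZW} solve it by an iterative support shrinking algorithm with proximal linearization (ISSAPL) and by an inexact version (InISSAPL). Each step is a weighted $\ell_1$ problem on the current support $S^{(k)}$. The supports are nested, so they are constant from some index $\sfK$ on~\cite[Lemma~4.1]{LZW}. The lower bound theory and the convergence proof in~\cite[Theorems~4.3 and~4.5]{LZW} work with the iterations after $\sfK$. The reduction in size of the subproblems, which makes the method attractive, takes place before $\sfK$. Neither $\sfK$ nor the speed of this reduction is estimated there. We ask how far they can be estimated at all. The related literature falls into three groups.

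The first group describes the asymptotic behavior of methods for $\ell_p$ regularization. Rates for proximal reweighted $\ell_1$ methods are derived from the Kurdyka-\L ojasiewicz exponent in~\cite{WZW}. For $q=2$, descent methods converge linearly whenever their limit is a local minimizer~\cite{HLMY}. Damped reweighted methods avoid strict saddle points from almost every starting point~\cite{BHWY}; see~\cite{Escape} for recent work on escape times.

The second group counts the steps needed to find a support in convex problems. Nutini, Schmidt and Hare~\cite{NSH} bound the identification time of the proximal gradient method under strong convexity and a nondegeneracy condition. Mairal and Yu~\cite{MY} show that the LASSO path can have exponentially many pieces.

The third group concerns slow passage near saddle points. The work closest to ours is that of Du et al.~\cite{Du}. They build a smooth function on which randomly initialized gradient descent visits a chain of strict saddle points. Each visit is longer than the previous one by a constant factor, so the total time is exponential in the dimension. We borrow their idea that the time spent at one saddle point brings the iterate close to the stable set of the next. We also use a fact familiar from planar polycycles~\cite{Ily,Kle}: a non-hyperbolic equilibrium can turn an exponentially small offset into an exponentially long delay.

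In this paper we combine the two effects inside the model~\eqref{eq:model}, for all $0<p<1<q<\infty$. Our problems have $\sfN=3n$ unknowns, a banded matrix of bounded condition number, and data from a finite set that does not grow with $n$. The proximal parameter and the magnitudes of the initial entries may vary over prescribed ranges $[0,B]$ and $[1/B,B]$. From almost every such starting point, ISSAPL ends with $n$ nonzero entries, but
\begin{equation}\label{eq:intro}
\#S^{(k)}\ge \sfN-2\log^*k\quad(k\ge1),
\qquad\qquad
\sfK>\underbrace{2^{2^{\cdot^{\cdot^{2}}}}}_{n\text{ twos}}.
\end{equation}
We prove matching upper bounds for these examples, up to an additive term in the support size and in the height of the tower. For $q=2$ the limit is a global minimizer, and the error is at least halved at each step after $\sfK$. Thus favorable asymptotic properties give no control of $\sfK$. We are not aware of an earlier non-elementary lower bound for a reweighted method.

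These are worst-case results in exact arithmetic. An exact step is admissible in InISSAPL, so they also limit any guarantee for that algorithm. We do not claim that every inexact run is slow, and we do not treat $q=1$.

Section~\ref{sec:pre} recalls the algorithm, and section~\ref{sec:ex} presents the example. Section~\ref{sec:ana} analyzes the iteration and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:rat} treats rational data and standard initializations, and section~\ref{sec:con} gives conclusions.

\section{Notation and preliminaries}\label{sec:pre}

Let $\tow(0)=1$, $\tow(i+1)=2^{\tow(i)}$ and $\log^*t=\min\{i\ge0:\tow(i)\ge t\}$. Every elementary function is bounded by an exponential iterated a fixed number of times. We write $t_+=\max\{t,0\}$, $\phi(t)=t^p$, $h=p(1-p)=-\phi''(1)$, and
\[
Q_B=\{\bfx\in\bbR^{\sfN}:1/B\le|x_j|\le B\text{ for all }j\}.
\]

\begin{mdframed}[frametitle={ISSAPL \cite{LZW}},frametitlerule=true]
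Given $\bfx^{(0)}$ and $\beta$, for $k=0,1,\dots$ let $S^{(k)}=\supp(\bfx^{(k)})$ and
\[
\bfx^{(k+1)}=\mathop{\arg\min}_{\supp(\bfx)\subseteq S^{(k)}}\
\sum_{j\in S^{(k)}}\phi'(|x_j^{(k)}|)|x_j|
+\frac1{q\alpha}\norm{\bfA\bfx-\bfy}_q^q+\frac\beta2\norm{\bfx-\bfx^{(k)}}_2^2 .
\]
\end{mdframed}

We denote by $\sfK$ the least index from which $S^{(k)}$ is constant. In~\cite{LZW}, $\beta>0$. Our matrices are injective and $q>1$, so the step is also well defined for $\beta=0$. For $q=2$ this case is the iterated local linear approximation of~\cite{ZL}.

\begin{proposition}\label{prop:phi}
For $|d|<u$ let $\mu(u,d)=\frac12\int_{-1}^1(u+td)^{p-2}\,dt$.
\begin{enumerate}
\item $\phi'$ is strictly convex and decreasing. On $[\frac12,\infty)$ it is $1$-Lipschitz and at most $2$.
\item $\phi'(u-d)-\phi'(u+d)=2h\,d\,\mu(u,d)$ and $\mu(u,d)\ge u^{p-2}+\frac13u^{p-4}d^2$.
\item If $u-|d|\ge\frac12$, then $\mu(u,d)\le\min\{4,\,u^{p-2}+16d^2\}$ and
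\[
\left|\tfrac12\big(\phi'(u+d)+\phi'(u-d)\big)-\phi'(u)\right|\le2d^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\phi''(t)=-ht^{p-2}$ and $h\le\frac14$. The second derivative of $t^{p-2}$ lies between $2t^{p-4}$ and $6t^{p-4}$, and its fourth derivative is positive. Also $0<\phi'''\le4$ on $[\frac12,\infty)$. The claims follow from Taylor's formula.
\end{proof}

\section{Motivation and the proposed example}\label{sec:ex}

We first explain the idea informally. Take two entries $\xi,\xi'$, put $u=(\xi+\xi')/2$ and $d=(\xi-\xi')/2$, and consider, for a large constant $a$,
\begin{equation}\label{eq:P}
P(\xi,\xi')=\phi(|\xi|)+\phi(|\xi'|)+hd^2+a(u-1)^2-2pu .
\end{equation}
The point $(1,1)$ is stationary, with zero curvature in the direction $d$. Since $\phi''''<0$, it is not a local minimizer; this sign is also used in~\cite{HLMY}. An offset $d=\delta$ needs about $\delta^{-2}$ iterations to grow, after which one entry is removed. If an outside force holds $u$ at $1+\eta$ instead, then $d$ decays geometrically.

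We chain $n$ such pairs. A third entry $\zeta_i$ holds pair $i+1$ at $1+\eta$, and it is removed when pair $i$ loses an entry. While pair $i$ escapes from an offset $\delta$, the later offsets shrink by a factor $\exp(-c\delta^{-2})$. For this to repeat, each released pair must be \emph{exactly} degenerate, although the quadratic or convex coupling acts in both directions along the chain. The removal of $\zeta_{i-1}$ cuts off all earlier entries. An exact cancellation will keep the later ones at rest.

We now give the construction. Fix an integer $m\ge1$ with $a:=m^2h\ge16$. The function $\phi'(2u)+hu+a(u-1)-p$ is increasing on $[\frac12,\infty)$ and negative at $\frac12$. It is positive at $1$ by strict convexity of $\phi'$. Let $u_c\in(\frac12,1)$ be its zero. Fix a rational $\lambda$, and define $d_0$, by
\begin{equation}\label{eq:lambda}
\Big|1+\frac p{2a}-\lambda(1-u_c)\Big|\le\frac p{4a},\qquad d_0=\frac1{12\lambda}.
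\end{equation}
Note that $\lambda\ge2$. Let $\omega>0$ be small, let $0<\eta\le\omega^2$, and let $\psi$ be an even $C^2$ function with
\begin{equation}\label{eq:psi}
|\psi''(t)-1|\le\omega\min\{1,t^2\}\qquad(t\in\bbR).
\end{equation}
For $q=2$ we simply take $\psi(t)=t^2/2$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $p$, and not on $n,\omega,\eta,\psi$. We always assume that $\omega$ is sufficiently small in terms of $p$.

Since $\psi'$ is a bijection of $\bbR$, we can define $\bar\tau,\bar\rho,\hat\rho$ by
\[
2a\psi'(\bar\tau)=-p,\qquad
a\psi'(\bar\rho)=-p-\tfrac12\omega\lambda p,\qquad
a\psi'(\hat\rho)=-\phi'(1+\eta)-\tfrac12\omega\lambda p .
\]
Then set
\[
b=\eta+\bar\rho-\hat\rho,\qquad
\theta_1=\dots=\theta_{n-1}=1-\lambda\eta-\frac{2ab\,\psi'(\hat\rho)}{p\,\omega},\qquad \theta_n=1 .
\]
The unknown $X\in\bbR^{3n}$ consists of the \emph{blocks} $(\xi_i,\xi_i',\zeta_i)$, $1\le i\le n$. With $\zeta_0:=0$, let
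\begin{gather*}
u_i=\tfrac12(\xi_i+\xi_i'),\qquad d_i=\tfrac12(\xi_i-\xi_i'),\\
\rho_i=u_i-1-b\zeta_{i-1}+\bar\rho,\qquad
\tau_i=\theta_i(\zeta_i-1)-\lambda(u_i-1-\eta\zeta_{i-1})+\bar\tau,
\end{gather*}
and
\begin{equation}\label{eq:F}
\calF(X)=\sum_{i=1}^n\Big[\phi(|\xi_i|)+\phi(|\xi_i'|)+\omega\phi(|\zeta_i|)
+2h\psi(d_i)+2a\psi(\rho_i)+2a\omega\psi(\tau_i)\Big].
\end{equation}
For a scale $\sigma\in(0,1]$, to be chosen later, the variables of~\eqref{eq:model} are
\begin{equation}\label{eq:scale}
x_{3i-2}=\sigma\xi_i,\qquad x_{3i-1}=-\sigma\xi_i',\qquad x_{3i}=\sigma\omega^{1/p}\zeta_i .
\end{equation}

\begin{mdframed}[frametitle={The data $(\bfA,\bfy,\alpha)$, with $\sfN=3n$},frametitlerule=true]
For $q=2$, let $\alpha=\sigma^{2-p}/(2h)$, and let $\bfA\bfx-\bfy$ have the $3n$ entries
\[
\sigma d_i,\qquad \sigma m\rho_i,\qquad \sigma m\sqrt\omega\,\tau_i .
\]
For $q>1$, $q\ne2$, take a large number $L$. Let $\alpha=\sigma^{q-p}(q-1)L^{q-2}/h$, and let $\bfA\bfx-\bfy$ have the $6n$ entries
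\[
\sigma(d_i\pm L),\qquad \sigma m^{2/q}(\rho_i\pm L),\qquad \sigma(m^2\omega)^{1/q}(\tau_i\pm L).
\]
\end{mdframed}

For $q=2$ we have $\calE(\bfx)=\sigma^p\calF(X)$. For $q\ne2$ the same identity holds with $\psi$ replaced by
\[
\psi_L(t)=\frac{|L+t|^q+|L-t|^q}{2q(q-1)L^{q-2}} .
\]
In this case let $\psi$ be the $C^2$ function that equals $\psi_L$ for $|t|\le\sqrt L$ and has constant second derivative elsewhere. For $|t|\le L/2$, the quantity $|\psi_L''(t)-1|$ is at most $t^2/L^2$ times a constant depending on $q$. Hence~\eqref{eq:psi} holds for large $L$. We analyze the iteration with $\psi$, and check after Lemma~\ref{lem:bound} that it coincides with the iteration with $\psi_L$.

Write $X,X^+$ for consecutive iterates, and put
\[
w_i=\phi'(|\xi_i|),\quad w_i'=\phi'(|\xi_i'|),\quad v_i=\phi'(|\zeta_i|),\quad
\beta_1=\beta\sigma^{2-p},\quad\beta_2=\beta_1\omega^{2/p-1}\le\beta_1 .
\]
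A zero entry has weight $\infty$, and $\infty\cdot\partial|t|$ means $\bbR$ for $t=0$ and the empty set otherwise. The optimality conditions of one step are
\begin{equation}\label{eq:opt}
\begin{aligned}
0&\in w_i\,\partial|\xi_i^+|+h\psi'(d_i^+)+U_i(X^+)+\beta_1(\xi_i^+-\xi_i),\\
0&\in w_i'\,\partial|\xi_i'^+|-h\psi'(d_i^+)+U_i(X^+)+\beta_1(\xi_i'^+-\xi_i'),\\
0&\in v_i\,\partial|\zeta_i^+|+V_i(X^+)+\beta_2(\zeta_i^+-\zeta_i),
\end{aligned}
\end{equation}
where
\[
U_i=a\psi'(\rho_i)-a\omega\lambda\psi'(\tau_i),\qquad
V_i=2a\theta_i\psi'(\tau_i)-\frac{2ab}\omega\psi'(\rho_{i+1})+2a\lambda\eta\psi'(\tau_{i+1}).
\]
The last two terms are absent from $V_n$.

\begin{proposition}\label{prop:data}
The example has the following properties.
\begin{enumerate}
\item $U_i=a(u_i-1)-p+e_i$ and $V_i=2a\big(\zeta_i-1-\lambda(u_i-1)\big)-p+e_i'$. The errors $e_i,e_i'$ are $C\omega$-Lipschitz functions of $(u_j,\zeta_j)_j$ in the maximum norm, and are bounded by $C\omega(1+\norm X_\infty)$.
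\item Fix $i$, and put $\bar u_i=1$ and $\bar u_j=1+\eta$ for $j>i$. For $j\ge i$, the functions $U_j,V_j$ depend only on $\zeta_{i-1}$ and $(u_l,\zeta_l)_{l\ge i}$. If $\zeta_{i-1}=0$ and $(u_l,\zeta_l)=(\bar u_l,1)$ for all $l\ge i$, then
\[
U_j=-\phi'(\bar u_j),\qquad V_j=-\phi'(1)\qquad(j\ge i).
\]
\item Each row of $\bfA$ is supported on at most four consecutive columns, and $\bfA$ is injective. For fixed parameters, its condition number is bounded independently of $n$, and $\alpha$ and the entries of $\bfA,\bfy$ lie in a finite set independent of $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $|\hat\rho-\bar\rho|\le\eta$, so $|b|\le2\omega^2$ and $\theta_i=1+O(\omega)$. Also $\bar\rho=-p/a+O(\omega)$ and $\bar\tau=-p/(2a)+O(\omega)$. Since $\psi'(t)-t$ is $\omega$-Lipschitz and vanishes at $0$, (i) follows.

At the point in (ii), we have $\tau_j=\bar\tau$ for $j\ge i$, $\rho_i=\bar\rho$, and $\rho_j=\hat\rho$ for $j>i$. The stated identities are then the definitions of $\bar\tau,\bar\rho,\hat\rho$ and $\theta_j$.

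For (iii), the linear part of $X\mapsto(d_i,\rho_i,\tau_i)_i$ is a block diagonal matrix with a fixed invertible block, plus a banded matrix with entries $O(\omega)$. We obtain $\bfA$ from it by fixed row and column scalings, repeating each row if $q\neq2$. The other claims are visible from the definition.
\end{proof}

\section{Convergence analysis}\label{sec:ana}

Let $B\ge1$, $\beta\in[0,B]$ and $\bfx^{(0)}\in Q_B$. We choose $\sigma$ with
\begin{equation}\label{eq:sigma}
\sigma^{1-p}\le\delta_*/B^2,
\end{equation}
where $\delta_*\in(0,\omega]$ depends only on $p$ and will be fixed in the proof of Theorem~\ref{thm:main}. By~\eqref{eq:scale}, at $k=0$ we have
\begin{equation}\label{eq:start}
\beta_1,\ \ w_i,\ w_i',\ v_i,\ \ \beta_1|\xi_i|,\ \beta_1|\xi_i'|,\ \beta_2|\zeta_i|\ \le\ \delta_* .
\end{equation}
We omit the block index when only one block is involved. The first lemma shows that each block follows a small perturbation of an iteration of its own.

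\begin{lemma}\label{lem:bound}
For $k\ge1$ we have $\norm{X^{(k)}}_\infty\le C$, and every block satisfies $\xi,\xi'\ge0$ and $u\ge\frac12$. For every step $k\ge0$ and every block there are $f,f',f''=O(\omega)$ such that
\begin{align}
0&\in w\,\partial|\xi^+|+hd^++a(u^+-1)-p+f,\label{eq:a}\\
0&\in w'\partial|\xi'^+|-hd^++a(u^+-1)-p+f',\label{eq:b}\\
0&\in v\,\partial|\zeta^+|+2a\big(\zeta^+-1-\lambda(u^+-1)\big)-p+f''.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
Define $f,f',f''$ by comparison with~\eqref{eq:opt}, and let $\Phi$ be their largest magnitude over all blocks. Let $\Pi$ be the largest of the numbers $\beta_1|\xi_i|,\beta_1|\xi_i'|,\beta_2|\zeta_i|$. By Proposition~\ref{prop:data}(i),
\[
\Phi\le C\omega(1+\norm{X^+}_\infty)+\Pi .
\]
Multiply~\eqref{eq:a} by $\xi^+$ and~\eqref{eq:b} by $\xi'^+$, and add. The weighted terms are nonnegative, so
\[
2h(d^+)^2+2a(u^+)^2\le(a+p+\Phi)(|\xi^+|+|\xi'^+|).
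\]
Treating~\eqref{eq:c} in the same way, we get $\norm{X^+}_\infty\le C(1+\Phi)$. For small $\omega$ it follows that $\norm{X^+}_\infty\le C(1+\Pi)$. Initially $\Pi\le\omega$. Whenever $\Pi\le1$, the next value of $\Pi$ is at most $2C\omega\le1$. This proves the bounds on $X^{(k)}$ and $\Phi$.

Suppose that $\xi'^+<0$. Then~\eqref{eq:b} gives $(a-h)\xi^++(a+h)\xi'^+\ge2a-C\omega$, so $\xi^+\ge1$ and $d^+\ge\frac12$. Subtracting~\eqref{eq:b} from~\eqref{eq:a} gives $w+w'+2hd^+=O(\omega)$, which is impossible. Thus $\xi'^+\ge0$, and likewise $\xi^+\ge0$.

Finally, suppose that one of $w,w'$, say $w$, is at most $2$, as is the case at $k=0$. From~\eqref{eq:a} and $d^+\le u^+$ we get $(a+h)u^+\ge a-3$, so $u^+\ge\frac12$. Then one of the two new weights is at most $2$, and induction applies.
\end{proof}

In particular $|d_i|,|\rho_i|,|\tau_i|\le C$ for $k\ge1$. For $q\ne2$ we take $\sqrt L>C$. The convex subproblems formed with $\psi$ and with $\psi_L$ then agree near $X^{(k+1)}$, so they have the same minimizer. Thus in all cases we are studying ISSAPL for the data of section~\ref{sec:ex}.

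We call a block \emph{quiet} if $u\ge1-d_0$, $|d|\le d_0$ and $\zeta\ge\frac12$. Its three entries are then at least $\frac12$. We call it \emph{collapsed} if $\zeta=0$ and exactly one of $\xi,\xi'$ is nonzero. By Lemma~\ref{lem:bound}, a collapsed block stays collapsed.

\begin{lemma}\label{lem:quiet}
At $k=1$ all blocks are quiet and $|d|\le C\delta_*$. If a block is quiet at some $k\ge1$, then $\xi^+,\xi'^+,\zeta^+\ge\frac12$, $u^+\ge1-d_0$, and $d^+=e^{\ell}d$, where $|\ell|\le C$ and
\begin{gather}
cd^2-C(u-1)_+\le\ell\le Cd^2+C(1-u)_+,\label{eq:l1}\\
\ell\le Cd^2-c\eta\quad\text{if }u\ge1+\eta/2.\label{eq:l2}
\end{gather}
\end{lemma}

\begin{proof}
Both in the first step and for a quiet block, we have $w,w'\le p+2d_0$, $|w-w'|\le8hd_0$ and $v\le2$. Regard $f,f'$ as given. Then~\eqref{eq:a} and~\eqref{eq:b} are the optimality conditions of a strongly convex problem, so they have one solution. With both subdifferentials replaced by $1$, they read
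\begin{equation}\label{eq:lin}
a(u^+-1)=p-\tfrac12(w+w'+f+f'),\qquad 2hd^+=w'-w+f'-f .
\end{equation}
The solution of~\eqref{eq:lin} has $u^+\ge1-d_0$ and $|d^+|\le5d_0$. Both its entries are therefore at least $\frac12$, so it is the solution of~\eqref{eq:a} and~\eqref{eq:b}. In the same way,
\[
\zeta^+=1+\lambda(u^+-1)+\frac{p-v-f''}{2a}\ge1-\frac1{12}-\frac3{32}>\frac12 .
\]
Subtracting the first two lines of~\eqref{eq:opt} now gives the exact relation
\begin{equation}\label{eq:d}
h\psi'(d^+)+\beta_1d^+=\beta_1d+\tfrac12(w'-w).
\end{equation}
With~\eqref{eq:start}, this proves the claim for $k=1$.

For a quiet block, the right side of~\eqref{eq:d} is $(\beta_1+h\mu)d$, where $\mu=\mu(u,d)\in[c,4]$. By~\eqref{eq:psi}, $\psi'(d^+)=(1+\vartheta)d^+$ with $|\vartheta|\le\omega\min\{1,(d^+)^2\}$. We can thus take
\[
\ell=\log(\beta_1+h\mu)-\log(\beta_1+h+h\vartheta).
\]
Hence $|\ell|\le C$ and $|\vartheta|\le C\omega d^2$. By the mean value theorem, $\ell$ equals $\mu-1-\vartheta$ times a factor in $[c,C]$. By Proposition~\ref{prop:phi},
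\[
u^{p-2}-1+cd^2\le\mu-1-\vartheta\le u^{p-2}-1+Cd^2 .
\]
It remains to note that $-2(u-1)_+\le u^{p-2}-1\le C(1-u)_+$, and that $u^{p-2}-1\le-\eta/3$ for $u\ge1+\eta/2$.
\end{proof}

Next we sum these estimates. For a fixed $i$, with $\bar u_j$ as in Proposition~\ref{prop:data}(ii), define
\begin{gather*}
r_k=|d_i^{(k)}|,\qquad s_k=\max_{j>i}|d_j^{(k)}|,\qquad \Delta_k=\max\{r_k,s_k\},\\
D_k=\max_{j\ge i}\max\big\{|u_j^{(k)}-\bar u_j|,\ |\zeta_j^{(k)}-1|/\lambda\big\},
\end{gather*}
where $s_k=0$ if $i=n$.

\begin{lemma}\label{lem:sum}
Let $1\le k'<k''$. Suppose that $\zeta_{i-1}^{(k')}=0$ and that all blocks $j\ge i$ are quiet for $k'\le k<k''$. With sums and maxima taken over these $k$,
\begin{align}
D_{k''}&\le C2^{k'-k''}+2\max\Delta_k^2,\label{eq:s1}\\
\Delta_{k''}&\le C\Delta_{k'}\exp\Big(C\sum\Delta_k^2\Big),\label{eq:s2}\\
r_{k''}&\ge c\,r_{k'}\exp\Big(c\sum r_k^2-\sum s_k^2\Big).\label{eq:s3}
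\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:quiet}, the subdifferentials in~\eqref{eq:opt} equal $1$ for $j\ge i$. Average the first two lines, keep the third, and subtract the identities of Proposition~\ref{prop:data}(ii). By Proposition~\ref{prop:data}(i),
\begin{align}
a(u_j^+-\bar u_j)&=\phi'(\bar u_j)-\tfrac12(w_j+w_j')+O\big(\omega(D_k+D_{k+1})\big),\label{eq:u}\\
2a\big(\zeta_j^+-1-\lambda(u_j^+-\bar u_j)\big)&=\phi'(1)-\phi'(\zeta_j)+O\big(\omega(D_k+D_{k+1})\big).\notag
\end{align}
Proposition~\ref{prop:phi} gives $D_{k+1}\le\frac2a(D_k+\Delta_k^2)+C\omega(D_k+D_{k+1})$, and hence $D_{k+1}\le\frac12D_k+\Delta_k^2$. Since $D_{k'}\le C$, we obtain~\eqref{eq:s1} and
\begin{equation}\label{eq:sumD}
\sum(D_k+D_{k+1})\le C+4\sum\Delta_k^2 .
\end{equation}
As $(1-u_j^{(k)})_+\le D_k$, summing the upper bound in~\eqref{eq:l1} proves~\eqref{eq:s2}.

For $j=i$, convexity of $\phi'$ gives $\phi'(1)-\frac12(w_i+w_i')\le\phi'(1)-\phi'(u_i)\le(u_i-1)_+$. Thus~\eqref{eq:u} implies
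\[
(u_i^+-1)_+\le\tfrac12(u_i-1)_++C\omega(D_k+D_{k+1}).
\]
By~\eqref{eq:sumD}, $\sum(u_i^{(k)}-1)_+\le C+C\omega\sum(r_k^2+s_k^2)$. For small $\omega$, summing the lower bound in~\eqref{eq:l1} proves~\eqref{eq:s3}.
\end{proof}

A block that ceases to be quiet collapses quickly.

\begin{lemma}\label{lem:collapse}
\begin{enumerate}
\item There is an integer $k_*$, depending only on $p$ and $\omega$, such that if $k\ge k_*$ and $|d_i^{(k)}|>d_0$, then block $i$ is collapsed at time $k+k_*$.
\item There is $u_i^*\in(\frac12,1)$, independent of $\beta$ and $\bfx^{(0)}$, such that $|u_i^+-u_i^*|\le\frac12|u_i-u_i^*|$ whenever block $i$ is collapsed and $\zeta_{i-1}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As long as $\xi^+,\xi'^+>0$, the relations~\eqref{eq:lin} hold. For $k\ge1$ the first gives $a(u^+-1)\le(u-1)_++C\omega$. So $(u-1)_+\le C\omega$ after a number of steps depending only on $p$ and $\omega$. From then on, if $|d|>d_0$, the second relation and Proposition~\ref{prop:phi}(ii) give
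\[
|d^+|\ge\mu(u,d)|d|-C\omega\ge|d|+c|d|^3-C\omega\ge|d|+\tfrac12cd_0^3 .
\]
Since $|d|\le C$, one of $\xi,\xi'$ vanishes within $C$ steps. Say $\xi'=0$. Afterwards $d=u=\xi/2\ge\frac12$, and~\eqref{eq:a} becomes $(a+h)u^+=a+p-\phi'(2u)-f$. Hence $|u^+-u_c|\le\frac18|u-u_c|+C\omega$.

The inclusion~\eqref{eq:c} says that
\begin{equation}\label{eq:soft}
\zeta^+=\sgn(\chi)\Big(|\chi|-\frac v{2a}\Big)_+,\qquad
\chi=1+\lambda(u^+-1)+\frac{p-f''}{2a}.
\end{equation}
By~\eqref{eq:lambda}, after $C$ further steps we always have $|\chi|\le p/(2a)$. One such step makes $|\zeta|\le1$, and so $v\ge p$. The next makes $\zeta=0$.

(ii) Now $U_i$ is a function of $u_i$ alone, and $G=h\psi'+U_i$ has slope at least $a$. The function $\phi'(2u)+G(u)$ differs by $O(\omega)$ on $[\frac12,1]$ from the function defining $u_c$. It therefore has a unique zero $u_i^*$ in $[\frac12,\infty)$, and $u_i^*\in(\frac12,1)$. The step is $\phi'(2u)+G(u^+)+2\beta_1(u^+-u)=0$. Thus $(a+2\beta_1)|u^+-u_i^*|\le(2+2\beta_1)|u-u_i^*|$.
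\end{proof}

\begin{lemma}\label{lem:global}
Let $q=2$. Every point at which all blocks are collapsed and $u_i=u_i^*$ for all $i$ is a global minimizer of $\calF$.
\end{lemma}

\begin{proof}
We first find the global minimizers of the coercive function $P$ in~\eqref{eq:P}. Since $P(2,0)<3\le P$ on $\{u\le\frac12\}$, a minimizer has $u>\frac12$. It is a fixed point of~\eqref{eq:a} and~\eqref{eq:b} with $f=f'=0$, so $\xi,\xi'\ge0$ as in Lemma~\ref{lem:bound}. Suppose that both entries are positive. Then $a(u-1)\le(u-1)_+$, so $u\le1$. For this $u$ we have $\partial P/\partial d=2hd(1-\mu)$, with $\mu>1$ when $d\ne0$. So $P$ strictly decreases in $|d|$, a contradiction. Hence the minimizers are $(2u_c,0)$ and $(0,2u_c)$.

Let $X$ be a global minimizer of $\calF$. It satisfies~\eqref{eq:opt} with $X^+=X$ and $\beta=0$. The proof of Lemma~\ref{lem:bound}, with $\Pi=0$, gives $\norm X_\infty\le C$ and $f,f',f''=O(\omega)$. As a function of one pair $(\xi_i,\xi_i')$, $\calF$ differs from $P$ by a constant plus $O(\omega)$ on bounded sets. By compactness, each pair is arbitrarily close to a minimizer of $P$ when $\omega$ is small, uniformly in $i$ and $n$.

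Its smaller entry is then zero, since~\eqref{eq:a} and~\eqref{eq:b} bound the weight of a nonzero entry by $C$. Also $|\chi|\le p/(2a)$ in~\eqref{eq:soft}, so $\zeta_i=0$. Stationarity now gives $u_i=u_i^*$. All points of this form have the same value, because $\calF$ is invariant under each exchange $\xi_i\leftrightarrow\xi_i'$.
\end{proof}

We now fix $\omega$ and $\eta$ in terms of $p$, and allow constants to depend on them. The next lemma supplies one level of the tower.

\begin{lemma}\label{lem:stage}
There is $\delta_0>0$, depending only on $p$, with the following property. Suppose that at a time $k_i\ge1$ we have $\zeta_{i-1}=0$, all blocks $j\ge i$ are quiet, and $\Delta_{k_i}\le\delta$, where $0<\delta\le\delta_0$.
\begin{enumerate}
\item For $k_i\le k\le k_i+1/\delta+2$, these blocks are quiet and $\Delta_k\le C\delta$.
\item If $r_{k_i}=0$, they stay quiet forever.
\item If $r_{k_i}>0$, then block $i$ is collapsed at a time $k_{i+1}\in(k_i,\,k_i+r_{k_i}^{-3}]$. Up to that time the blocks $j>i$ are quiet, and $s_{k_{i+1}}\le2^{-1/\delta}$.
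\end{enumerate}
\end{lemma}

\begin{proof}
We count time by $t=k-k_i$, and decrease $\delta_0$ whenever necessary.

\emph{The delay.} Let $C\ge1$ be the constant in~\eqref{eq:s2}, and put $C_1=eC$ and $c_1=1/(CC_1^2)$. Assume $C_1\delta_0\le d_0$. By~\eqref{eq:s2}, Lemma~\ref{lem:quiet} and induction, the blocks $j\ge i$ are quiet and
\begin{equation}\label{eq:delay}
\Delta_t\le C_1\delta\qquad(0\le t\le c_1\delta^{-2}).
\end{equation}
This proves (i).

\emph{Contraction of the later blocks.} By Lemma~\ref{lem:quiet} and~\eqref{eq:s1}, there are constants $r_*\in(0,d_0)$, $t_0$ and $\nu>0$ with the following property. If $t\ge t_0$ and $\Delta_0,\dots,\Delta_t\le r_*$, then $D_t\le\eta/2$, and so $s_{t+1}\le e^{-\nu}s_t$ by~\eqref{eq:l2}.

Let $t_1\le\infty$ be the first time at which $\Delta_t>r_*$. The blocks $j\ge i$ are quiet for $t<t_1$. By~\eqref{eq:delay}, $t_1>c_1\delta^{-2}>t_0+k_*$, and
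\begin{equation}\label{eq:decay}
s_t\le C\delta e^{-\nu t}\qquad(t\le t_1).
\end{equation}
On this range, therefore, $s_t<r_*$ and $\sum s_t^2\le1$. In particular, if $t_1<\infty$, then $r_{t_1}>r_*$. If $r_0=0$, then $r_t=0$ up to $t_1$. Hence $t_1=\infty$, which is (ii).

\emph{The escape.} Let $r_0>0$. A first use of~\eqref{eq:s3} gives $r_t\ge cr_0$ for $t\le t_1$. A second use gives
\[
C\ge r_t\ge cr_0\exp(cr_0^2\,t)\qquad(t\le t_1).
\]
Thus $t_1\le Cr_0^{-2}\log(1/r_0)$. Now apply the same argument from time $t_1$, where $r_{t_1}>r_*$. It yields an integer $t_2$, depending only on $p$, such that the following two statements cannot both hold on $[t_1,t_1+t_2]$: all blocks $j\ge i$ are quiet, and $\sum s_t^2\le1$.

\emph{The collapse.} Lemma~\ref{lem:quiet} applies to each block whatever the others do. Together with~\eqref{eq:decay}, it shows by induction that for $t_1\le t\le t_1+t_2+k_*$ the blocks $j>i$ are quiet and
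\[
s_t\le e^{C(t_2+k_*)}s_{t_1}\le C\exp(-\nu c_1\delta^{-2})\le2^{-1/\delta}.
\]
In particular $\sum s_t^2\le1$ on this interval. Hence block $i$ first fails to be quiet at a time in $[t_1,t_1+t_2]$. At that time $|d_i|>d_0$, by Lemma~\ref{lem:quiet}. By Lemma~\ref{lem:collapse}, the block is collapsed at $k_{i+1}:=k_i+t_1+t_2+k_*$. Finally $t_1+t_2+k_*\le r_0^{-3}$, since $r_0\le\delta_0$.
\end{proof}

To state the main result, let $g(t)=\beta t-\phi'(|t|)$ and
\[
\gamma=\min_{1\le i\le n}\big|g(x^{(0)}_{3i-2})-g(-x^{(0)}_{3i-1})\big| .
\]
The function $g$ is strictly concave on each open half-line, so it takes each value finitely often. For every $\beta$ we thus have $\gamma>0$ for almost every $\bfx^{(0)}$.

\begin{theorem}\label{thm:main}
Let $0<p<1<q<\infty$ and $B\ge1$. The parameters of section~\ref{sec:ex} can be fixed, independently of $n$, so that for all $n\ge1$, $\beta\in[0,B]$ and $\bfx^{(0)}\in Q_B$, the iterates of {\rm ISSAPL} satisfy
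\begin{equation}\label{eq:lower}
\#S^{(k)}\ge\sfN-2\log^*k\qquad(k\ge1),
\end{equation}
where $\sfN=3n$. Suppose also that $\gamma>0$. Put $\kappa=\log^*(1/\gamma)+C_B$, with an integer $C_B$ depending only on $p$ and $B$. Then the following hold.
\begin{enumerate}
\item The final support has $n$ elements, and
\[
\tow(n)<\sfK\le\tow(n+\kappa),\qquad
\#S^{(k)}\le\max\{n,\ \sfN-2\log^*k+2\kappa+2\}.
\]
\item The iterates converge to a point $\bfx^*$, which for $q=2$ is a global minimizer of $\calE$. Moreover,
\begin{align*}
\norm{\bfx^{(k)}-\bfx^*}_\infty&\ge\tfrac14\norm{\bfx^*}_\infty&&(1\le k\le\tow(n)),\\
\norm{\bfx^{(k+1)}-\bfx^*}_2&\le\tfrac12\norm{\bfx^{(k)}-\bfx^*}_2&&(k\ge\sfK).
\end{align*}
\item For $1\le i\le n$, the stopping test $\norm{\bfx^{(k+1)}-\bfx^{(k)}}_2\le\norm{\bfx^{(k)}}_2/\tow(i)$ is first met when at most $2(i-1)$ entries have been removed.
\end{enumerate}
\end{theorem}

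\begin{proof}
Let $C_2\ge1$ be a large integer depending only on $p$. Put $\delta_1=\min\{\delta_0,1/(2C_2)\}$ and $\delta_{i+1}=2^{-1/\delta_i}\le\delta_i$. Since $t^{C_2}\ge C_2t$ for $t\ge2$, induction gives
\begin{equation}\label{eq:tower}
1/\delta_i\ge C_2\tow(i).
\end{equation}
By Lemma~\ref{lem:quiet}, we can fix $\delta_*$ so that $|d_j^{(1)}|\le\delta_1$ for all $j$. Then we fix $\sigma$, in terms of $p$ and $B$, to satisfy~\eqref{eq:sigma}.

Apply Lemma~\ref{lem:stage} for $i=1,2,\dots$, with $k_1=1$ and $\delta=\delta_i$. Its part (iii) provides the hypotheses for the next $i$. If its part (ii) occurs, all remaining blocks stay quiet forever. In either case, for every $i\le n$, the blocks $j\ge i$ are quiet for $1\le k\le\tow(i)$. Every other block keeps a nonzero entry by Lemma~\ref{lem:bound}. This proves~\eqref{eq:lower}.

(i) In the first step, the right side of~\eqref{eq:d} for block $i$ is
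\[
\tfrac12\sigma^{1-p}\big(g(x^{(0)}_{3i-2})-g(-x^{(0)}_{3i-1})\big).
\]
Since $|\ell|\le C$ in Lemma~\ref{lem:quiet}, it follows that $|d_i^{(k_i)}|\ge\sigma^{1-p}\gamma e^{-Ck_i}>0$. So all $n$ blocks collapse. Block $n$ is still quiet at time $\tow(n)$, whence $\tow(n)<\sfK\le k_{n+1}$.

For the upper bounds, let $\Gamma=\max\{1,1/\gamma\}$. Lemma~\ref{lem:stage}(iii) gives $k_{i+1}+\Gamma\le2^{C'(k_i+\Gamma)}$, with $C'\ge1$ depending on $p$ and $B$. The numbers $z_i=2C'(k_i+\Gamma)\ge4C'$ then satisfy
\[
z_{i+1}\le2C'2^{z_i/2}\le2^{z_i},\qquad z_1\le4C'\Gamma\le\tow(\kappa),
\]
provided $C_B$ is large. Hence $k_{i+1}\le\tow(i+\kappa)$. At time $k$, all blocks with $i\le\log^*k-1-\kappa$ are therefore collapsed. This completes (i).

(ii) For $k\ge\sfK$ all blocks are collapsed. Lemma~\ref{lem:collapse}(ii) gives convergence and the rate, and Lemma~\ref{lem:global} gives global optimality for $q=2$. We have $\norm{\bfx^*}_\infty\le2\sigma$. For $1\le k\le\tow(n)$, both $|x^{(k)}_{3n-2}|$ and $|x^{(k)}_{3n-1}|$ are at least $\sigma/2$, while one of these entries vanishes in $\bfx^*$.

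(iii) Let $k=k_i+\lceil1/\delta_i\rceil$. By Lemma~\ref{lem:stage}(i) and~\eqref{eq:s1}, at times $k$ and $k+1$ the blocks $j\ge i$ are quiet, with $\Delta,D\le C\delta_i$. By Lemma~\ref{lem:collapse}(ii), the blocks $j<i$ are within $C2^{-1/\delta_i}\le C\delta_i$ of their limits. Thus
\[
\norm{\bfx^{(k+1)}-\bfx^{(k)}}_2\le C\sigma\sqrt n\,\delta_i,\qquad
\norm{\bfx^{(k)}}_2\ge\tfrac12\sigma\sqrt n .
\]
The constant $C$ here does not depend on $C_2$. Taking $C_2\ge2C$, we see from~\eqref{eq:tower} that the test is met at this step at the latest.
\end{proof}

\begin{remark}
The paper~\cite{LZW} assumes $\sfM<\sfN$. This is arranged by appending zero columns, of which one suffices for $q=2$. The subproblem separates, so the first $3n$ entries evolve as before, and $\sfK>\tow(n)$ remains true when $\gamma>0$.
\end{remark}

\section{Rational data and standard initializations}\label{sec:rat}

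With arbitrary real data, a long transient could be encoded in the digits of a single number. Proposition~\ref{prop:data}(iii) excludes this. For $q=2$ we can go further and measure the input in bits. We use the constant and Gaussian starting points suggested in~\cite{XFW}.

\begin{corollary}\label{cor:rat}
Let $q=2$, and fix rational numbers $p\in(0,1)$ and $\beta>0$.
\begin{enumerate}
\item There are problems with $3n$ unknowns, $n=1,2,\dots$, and data in a fixed finite set of rationals, for which {\rm ISSAPL} started at $(1,\dots,1)^T$ has $\log^*\sfK=n+O_{p,\beta}(1)$. In particular, $\sfK$ is not bounded by any elementary function of the input length.
\item For all large $n$ there is a problem with $3n$ unknowns and rational data of $O(\log n)$ bits each, for which {\rm ISSAPL} started at a standard Gaussian vector has $\sfK>\tow(n)$ with probability at least $1-6/n$.
\end{enumerate}
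\end{corollary}

\begin{proof}
Write $p=p_1/p_2$ with positive integers $p_1,p_2$. The parameters $\omega,\eta,\sigma$ only had to be sufficiently small, in this order. So we may take
\[
\omega=2^{-2p_1l_1},\qquad 1+\eta=(1+2^{-l_2})^{p_2},\qquad \sigma=2^{-p_2l_3}
\]
with positive integers $l_1,l_2,l_3$. Then $\sqrt\omega$, $\omega^{1/p}$, $\phi'(1+\eta)$ and $\sigma^{2-p}$ are rational. As $\psi'(t)=t$, all data are rational.

For (i), take $B=\max\{1,\beta\}$ and note that $\gamma=g(1)-g(-1)=2\beta$. The input length is $O_{p,\beta}(n^2)$.

For (ii), take $B=n^2\ge\beta$. By~\eqref{eq:sigma}, $l_3=O(\log n)$ suffices. A standard Gaussian variable has magnitude outside $[1/B,B]$ with probability at most $2/B$. Hence $\bfx^{(0)}\in Q_B$ with probability at least $1-6/n$, and $\gamma>0$ almost surely.
\end{proof}

\section{Conclusions}\label{sec:con}

For every $q>1$, the finite support identification established in~\cite{LZW} can take a tower of exponentials whose height is proportional to the dimension. On our examples the size of the subproblem falls like $\sfN-2\log^*k$. For $q=2$ and rational $p$, this rules out every elementary bound in the input length, even for well-conditioned banded matrices and runs that converge to a global minimizer.

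The construction uses exact symmetry and exact degeneracy. It does not rule out good bounds for randomly perturbed data or randomly perturbed steps. We also leave open the case $q=1$, and whether $\sfK$ has any computable upper bound over all rational inputs.

\end{document}
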